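# Privacy on the Map: How Large Must the Dirichlet Prior Be?

Claude

*Autonomous unpublished manuscript*

***Abstract*— In this paper, we determine how much prior the multinomial-Dirichlet synthesizer of Machanavajjhala, Kifer, Abowd, Gehrke and Vilhuber needs for $(\epsilon,\delta)$-probabilistic differential privacy. Their main theorem is a sufficient condition that requires $\epsilon>\ln 3$ and equally many real and synthetic individuals. We give a closed-form sufficient condition for $n$ real individuals, $m$ synthetic individuals, $k\ge3$ origin blocks, every $\epsilon>0$, and every $\delta$ below an absolute constant. If the prior is symmetric and $\delta$ is also at most a small constant times $mk/n$, the condition is necessary, up to an absolute constant factor in the prior.**

**We also remove the constant factor in two asymptotic regimes. For bounded $\epsilon$ and symmetric priors that are large, but small compared with the sample sizes, we find the exponent of the disclosure probability to first order. For fixed $\epsilon$, $m=n$, $k\approx n^\kappa$ with $\kappa>1$, and $\delta=n^{-\beta}$, we find the smallest private symmetric prior exactly, except on a boundary set of exponents.**

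## I. Introduction

In this paper, we study the synthetic data generator that Machanavajjhala et al. [1] analyzed for a map of U.S. commuting patterns. For each destination block, the generator adds a fictitious *prior sample* to the histogram of origin blocks and draws synthetic workers from the resulting model. The prior sample protects the real workers, but it also creates commutes that nobody makes. A publisher therefore wants the smallest prior that is private.

The main result of [1], Theorem 4.4, gives a test for this purpose. Suppose that $m=n$ and $\epsilon>\ln3$. The generator satisfies $(\epsilon,\delta)$-probabilistic differential privacy (pdp) if a certain maximum of beta-binomial probabilities, the *reference 0-sample*, is at most $\delta(e^\epsilon-2)/(2ke^\epsilon)$. The authors note that a prior growing faster than $\sqrt{n\ln n}$ is enough, and that much smaller ones often work.

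This leaves three problems. First, the test says nothing about small $\epsilon$, where privacy is strongest. Next, it does not show what changes when we release more or fewer people. Finally, it has no converse, so a publisher cannot tell whether the noise it demands is needed. The later work we know of (Section VII) treats pure differential privacy, or guarantees for one pair of neighboring tables at a time, and does not settle these problems.

We recall the privacy definition in Section II and the generator in Section III. Section IV gives the new criterion and its converse, Section V sharpens the constants, and Section VI works out examples. We discuss related work in Section VII and conclude in Section VIII.

Our contributions are the following. We replace the test of [1] by a formula that holds for all $\epsilon$, $n$ and $m$, when $k\geq3$ and $\delta$ is small. We prove a matching lower bound for symmetric priors when $\delta$ is also small compared with $mk/n$. We obtain sharp answers in two asymptotic regimes, in one of which the test of [1] asks for almost four times the necessary prior.

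## II. Starting Point: Disclosure Risk

As in [1], destination blocks are public and we analyze one at a time. A table $D$ assigns each of $n\ge1$ individuals to one of $k$ origin blocks, and $n_i$ is the count of block $i$.

*Definition 1 (Disclosure set and pdp [1]):* An output belongs to $\mathrm{Disc}(D,\epsilon)$ if, for some individual, two choices of that individual's origin block give the output likelihoods whose ratio exceeds $e^\epsilon$. All other rows are kept as in $D$. The *risk* of an algorithm $\mathcal A$ is
$$\Delta=\max_D P\big(\mathcal A(D)\in \mathrm{Disc}(D,\epsilon)\big).$$
The algorithm satisfies $(\epsilon,\delta)$*-pdp* if $\Delta\le\delta$.

Note that one output has to protect all individuals against all comparisons at once. The definition implies $(\epsilon,\delta)$-differential privacy [2].

We write $C$ for an absolute constant that may change from line to line. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants unless we say otherwise. Also, $x^+=\max(x,0)$ and $a^{(y)}=a(a+1)\cdots(a+y-1)$.

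## III. Starting Point: The Synthesizer

Fix a positive prior $(\alpha_1,\dots,\alpha_k)$. Give block $i$ the *weight* $a_i=n_i+\alpha_i$, and let $S=\sum_i a_i$. The synthesizer (Algorithm 1 of [1]) draws *shares* from the Dirichlet distribution with these weights, and then draws $m\ge1$ individuals from the shares. Thus
$$P(m_1,\dots,m_k)=\frac{m!}{S^{(m)}}\prod_i\frac{a_i^{(m_i)}}{m_i!}.\tag{1}$$
We call this the *urn* with $m$ draws. Throughout,
$$\alpha=\min_i\alpha_i,\quad c=e^\epsilon-1,\quad \gamma=1-e^{-\epsilon},\quad t=c\alpha,$$
$$\theta=\frac Sm,\quad p=\frac m{S+m},\quad q=1-p.$$
The prior is *symmetric* if every $\alpha_i$ equals $\alpha$, and *flat* if $\alpha_1=\dots=\alpha_{k-1}=\alpha$.

Let $b_i=a_i-1$ if $n_i\ge1$, and $b_i=a_i$ otherwise, so that $b_i\ge\alpha$. Put
$$U_i=q(1+m_i/b_i),\qquad L_i=q(1+m_i/a_i).$$

*Lemma 3.1:* (i) Every output in the disclosure set has $U_i>e^\epsilon L_j$ for some $i\ne j$. In particular, $m_i>cb_i$.

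(ii) Suppose $i\neq j$, $\alpha_i=\alpha_j=\alpha$, $n_i\le1$ and $n_j=0$. Then every output with
$$m_i>t+e^\epsilon m_j\tag{2}$$
is in the disclosure set.

*Proof:* Remove one individual, leaving weights $a_i'\in[b_i,a_i]$. By (1), the likelihood of the output when that individual is placed in block $i$ is proportional to $1+m_i/a_i'$. This gives (i), since $L_j\ge q$. For (ii), remove the resident of block $i$ if there is one, and anyone otherwise. Then $a_i'=a_j'=\alpha$. ∎

The condition $m_i>cb_i$ is Theorem 4.3 of [1]. It ignores $L_j$, and we have to keep this term to handle small $\epsilon$.

We use the following standard facts.

- **(F1)** Given the counts in some blocks, the other counts follow the urn with the remaining weights and draws. Shares are independent gamma variables $G_{a_i}$ divided by their sum. Given $m_i+m_j=T$, the count $m_i$ is $\mathrm{Bin}(T,\beta)$ with $\beta\sim\mathrm{Beta}(a_i,a_j)$.
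- **(F2)** Let $Y_i$ be independent with the negative binomial laws $f_{a_i}(y)=a_i^{(y)}p^yq^{a_i}/y!$. Their sum has law $f_S$ and mean $m$. Given that the sum is $M$, they follow the urn with $M$ draws.
- **(F3)** If $X\sim\mathrm{Bin}(N,\rho)$, then $P(X\ge\lfloor N\rho\rfloor)\ge1/2$ [3], and $P(X\ge N\rho)>1/4$ when $\rho>1/N$ [4]. For an integer $1\le z\le N$, also $P(X\ge z)\ge(1+2z/(N\rho))^{-z}$. To see this, require a success in each of $z$ groups of $\lfloor N/z\rfloor$ trials.
- **(F4)** A gamma or beta variable with first parameter at least 1 exceeds half its mean with probability at least $1/8$, by the Paley–Zygmund inequality.

## IV. Revising the Privacy Guarantee

### A. The Criterion

Intuitively, the synthesizer can be private for three reasons. The prior may be so large that no output is disclosive. The Dirichlet draw may hide each individual by itself. Or the $m$ draws may be too few to reveal the shares of small blocks. The three terms of $\Psi$ below measure these effects.

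*Definition 2:* Let $K=\min\{k,\,n+k\alpha\}$, $H_1=\alpha\epsilon\gamma$, $H_2=t\ln(1+\gamma\theta)$, and
$$\Psi=\max\left\{\frac tm,\ \frac{H_1}{\ln(k/\delta)},\ \frac{H_2}{\ln(K/\delta)}\right\}.$$

*Theorem 4.1:* There is an absolute constant $C_0$ such that the following hold for all $n,m\ge1$, $k\ge3$, $\epsilon>0$ and $0<\delta\le1/C_0$.

(a) If $\Psi\ge C_0$, the synthesizer satisfies $(\epsilon,\delta)$-pdp.

(b) If the prior is flat, $t\ge1$ and $\Psi\le1/C_0$, it does not.

(c) If the prior is symmetric, $t<1$ and $\delta\le mk/(C_0n)$, it does not.

Like the test of [1], $\Psi$ depends on the prior only through its minimum and its sum. Every feasible pair of these values is realized by a flat prior, so (b) applies to every such pair with $t\geq1$.

*Corollary 4.2:* Under the assumptions of Theorem 4.1, let the prior be symmetric and $\delta\le mk/(C_0n)$. The equation $\Psi=1$ has a unique solution $\alpha^\sharp$. The synthesizer is $(\epsilon,\delta)$-pdp for all $\alpha\ge C\alpha^\sharp$, and for no $\alpha\le\alpha^\sharp/C$.

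*Proof:* Multiplying $\alpha$ by $\lambda>1$ multiplies each numerator in $\Psi$ by at least $\lambda$ and each denominator by at most $1+\ln\lambda$. So the continuous function $\Psi$ grows by a factor of at least $\lambda/(1+\ln\lambda)>1$. Now apply Theorem 4.1. ∎

In particular, a prior of order $\ln(k/\delta)/(\epsilon\gamma)$ per block is enough for every $n$ and $m$.

### B. Bounding the Risk from Above

The tails of $U_i$ and $L_j$ are governed by the rate function
$$I(w)=\frac{w-q}{q}\ln\frac{w-q}{pw}-\ln w\qquad(w\ge q),$$
with $I(q)=\ln(1/q)$ and $I(w)=\infty$ for $w<q$. Differentiation gives
$$I(1)=I'(1)=0,\qquad I''(w)=\frac1{w(w-q)}.\tag{3}$$

*Lemma 4.3:* For $0\le z_i<1/p$,
$$E\prod_i z_i^{m_i}\le\prod_i\Big(\frac q{1-pz_i}\Big)^{a_i}.\tag{4}$$
Consequently, for $i\ne j$ and $v\le1\le u$,
$$P(U_i\ge u,\ L_j\le v)\le u\,e^{-\alpha I(u)}\cdot e^{-\alpha I(v)}.$$
Each of the two events alone is bounded by its own factor.

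*Proof:* With $M$ draws and shares $\pi_i$, the left side of (4) is $E(\sum_i\pi_iz_i)^M$, which is convex in $M$. By (F2) and Jensen's inequality, it is at most $E\prod_i z_i^{Y_i}$, which is the right side.

Let $z(w)=(w-q)/(pw)$. Then $q/(1-pz(w))=w$, and $z(w)\ge1$ exactly when $w\ge1$. Apply Markov's inequality with $z_i=z(u)$ and $z_j=z(v)$, taking the other $z$'s to be 1. The result is $u^{a_i-b_i}e^{-b_iI(u)-a_jI(v)}$. For $v=q$ take a limit, and for $v<q$ the event is empty. ∎

*Lemma 4.4:* Let $h=\alpha\epsilon\gamma/(p+\gamma)$.

(i) If $h\ge8$, then $\Delta\le2ke^{-h/C}$.

(ii) If $c\theta\ge13$ and $H_2\ge2$, then $\Delta\le4Ke^{-H_2/4}$.

*Proof:* (i) A disclosure requires some $U_i>e^{\epsilon/2}$ or some $L_j<e^{-\epsilon/2}$. We claim that $\alpha I(e^{\pm\epsilon/2})\gtrsim h$. For $\epsilon\le1$, (3) gives $I''\ge1/(2(p+\epsilon))$ between these two points. For $\epsilon\ge1$, use $I(w)\ge w-1-\ln w$, which also follows from (3).

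The last inequality and $\alpha\epsilon\ge h\ge8$ give $\alpha I(e^{\epsilon/2})\ge\alpha\epsilon^2/8\ge\epsilon$. So the factor $u=e^{\epsilon/2}$ in Lemma 4.3 costs at most half of the exponent. A union bound finishes the proof.

(ii) Let $z=1+\gamma\theta/2$ and $\lambda=c\ln z$. Then $q/(1-pz)=1/(1-\gamma/2)\le e^\gamma$. Concavity of the logarithm gives $\lambda\alpha\ge H_2/2\geq1$ and
$$\lambda=\gamma e^\epsilon\ln z\ge\gamma\ln(1+c\theta/2)\ge2\gamma .$$
By (4),
$$P(m_i>cb_i)\le e^{\gamma a_i-\lambda b_i}\le e^{1-\lambda b_i/2}\le3e^{-H_2/4}.$$
This proves (ii) when $K=k$.

Otherwise $\alpha<1$. For an empty block, apply Markov's inequality to $z^{m_i}-1$:
$$P(m_i>cb_i)\le\frac{e^{\gamma a_i}-1}{e^{\lambda a_i}-1}\le\frac{e^{\gamma\alpha}-1}{e^{\lambda\alpha}-1}\le4\alpha e^{-\lambda\alpha}.$$
The middle step holds because the ratio decreases in $a_i$ when $\lambda>\gamma$. At most $n$ blocks are occupied, so $\Delta\le(3n+4k\alpha)e^{-H_2/4}$. ∎

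*Proof of Theorem 4.1(a):* If $t\ge m$, then $\Delta=0$ by Lemma 3.1. If $H_1\ge C_0\ln(k/\delta)$, use Lemma 4.4(i) and $h\ge H_1/2$.

Suppose that $H_2\ge C_0\ln(K/\delta)$. If $c\theta\ge13$, use Lemma 4.4(ii). If $c\theta<13$, then $H_2\le\alpha\gamma\, c\theta\le13\alpha$, so $\alpha\ge1$ and $K=k$. Since $\theta p\le1$, we also have $c\theta(p+\gamma)\le\min(c,13)+13\gamma\le26\epsilon$. Hence $H_2\le26h$, and Lemma 4.4(i) applies. ∎

### C. Bounding the Risk from Below

For the converse we must show that the adversary benefits from having many blocks to inspect, even though their counts are dependent. We do this by revealing the blocks in order.

*Lemma 4.5:* In an urn with $m_0$ draws, let $B_1,\dots,B_r$ be disjoint groups of blocks, the first $r-1$ of which hold at most half of the weight. Let $E_l$ be an event about the counts in $B_l$. Call step $l$ *good* if $B_1,\dots,B_{l-1}$ leave at least $m_0/4$ draws.

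Suppose that $E_l$ has conditional probability at least $\pi$, given any earlier counts that make step $l$ good. Then some $E_l$ occurs at a good step with probability at least $\min(1,r\pi)/6$.

*Proof:* Call this probability $w$. By Markov's inequality, each step is good with probability at least $1/3$. So with probability at least $1/3-w$, step $l$ is good and no earlier step has succeeded. Summing over the first success gives $w\ge r\pi(1/3-w)$. ∎

The next two lemmas supply $\pi$.

*Lemma 4.6:* Let blocks $i$ and $j$ have weights $a\in\{\alpha,\alpha+1\}$ and $\alpha$. Given $m_i+m_j=T\ge2t$, inequality (2) holds with probability at least $\frac1{32}\exp(-\alpha\epsilon^2-9t^2/T)$.

*Proof:* The event is increasing in $m_i$, so by (F1) we may assume $\beta\sim\mathrm{Beta}(\alpha,\alpha)$. It has the form $m_i>T\beta_*$, where
$$\ln\frac{\beta_*}{1-\beta_*}=\ln\frac{t+e^\epsilon T}{T-t}<s:=\epsilon+\frac{3t}T.$$
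Let $\beta'=1/(1+e^{-s})>1/2$. When $\beta\ge\beta'$, the event has probability at least $1/4$, by (F3) for $T\geq2$ and trivially for $T=1$. We now bound its probability in two ways.

First, $W=\ln(\beta/(1-\beta))$ has density $g(w)\propto\cosh(w/2)^{-2\alpha}$, and
$$\ln\frac{g(w+s)}{g(w)}\ge-\alpha s\tanh(w/2)-\frac{\alpha s^2}4.$$
Also $E|\tanh(W/2)|=E|2\beta-1|\le(2\alpha)^{-1/2}$. By Jensen's inequality,
$$P(W\ge s)=\tfrac12E\Big[\tfrac{g(W+s)}{g(W)}\,\Big|\,W\ge0\Big]\ge\tfrac12e^{-s\sqrt{\alpha/2}-\alpha s^2/4}\ge\tfrac12e^{-1/2-\alpha s^2/2}.$$
So the event has probability at least $\frac1{32}e^{-\alpha s^2/2}$.

Second, the likelihood ratio of $\mathrm{Bin}(T,\beta')$ to $\mathrm{Bin}(T,\frac12)$ has second moment $(1+\tanh^2(s/2))^T\le e^{Ts^2/4}$ under the latter law. By Cauchy–Schwarz, the event has probability at least $\frac1{16}e^{-Ts^2/4}$ when $\beta=1/2$. Since $P(\beta\ge1/2)=1/2$, it has probability at least $\frac1{32}e^{-Ts^2/4}$ overall.

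Finally, $\min(\alpha,T)s^2/2\le\alpha\epsilon^2+9t^2/T$. ∎

*Lemma 4.7:* Consider an urn with total weight $S'$ and $m'$ draws, and put $\theta'=S'/m'$. For an integer $1\le z\le m'/2$, a block of weight $a<S'$ receives at least $z$ draws with probability $\gtrsim\min(1,a)(1+\theta')^{-Cz}$.

*Proof:* For $\xi>0$ we have $P(G_a\ge\xi)\ge\min(1,a)e^{-1-2\xi}$. For $a\ge1$ compare with $G_1$. For $a<1$ integrate the density over $[\xi,\xi+1]$ and use $\Gamma(a)\le1/a$. Independently, $G_{S'-a}\le2S'$ with probability at least $1/2$.

Take $\xi=4z\min(1,\theta')\lesssim z\ln(1+\theta')$. On these two events the block's conditional mean count is at least $m'\xi/(\xi+2S')\ge z/\max(1,\theta')$. By (F3), the count then reaches $z$ with probability at least $1/2$ if $\theta'\le1$, and at least $(1+2\theta')^{-z}$ otherwise. ∎

We use two tables. Let $r_0=\lceil k/4\rceil$, so that $2r_0\le k-1$. Blocks $r_0+1,\dots,2r_0$ are the *lower candidates*, and they are empty in both tables.

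- In $D_0$, everyone lives in block $k$. The *upper candidates* are the first $r=r_0$ blocks, each of weight $a=\alpha$.
- In $D_1$, the upper candidates are the first $r=\min(r_0,\lceil n/4\rceil)$ blocks. Each has one resident, so $a=\alpha+1$. Everyone else lives in block $k$.

In both tables $(r-1)a\le S/4$. By Lemma 3.1, it is enough to find an upper candidate $i$ and a lower candidate $j$ satisfying (2).

If we reveal the pairs $\{l,r_0+l\}$ for $l=1,\dots,r$, then Lemma 4.5 applies. At a good step the remaining urn has $m'\in[m/4,m]$ draws and weight $S'\in[S/2,S]$, so $\theta'\le4\theta$.

*Proof of Theorem 4.1(b) for $\epsilon\le1$:* Reveal pairs in $D_0$. A pair has weight $2\alpha\ge2/c>1$. By (F4), with probability at least $1/8$ its share is at least $\alpha/S'$. Its total $T$ then dominates a binomial variable with mean $\alpha/\theta'$.

Let $z=\max(\lceil2t\rceil,\lfloor\alpha/\theta'\rfloor)$. Note that $\lceil2t\rceil\le3t\le m'$, because $t\le m/C_0$. By (F3),
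$$P(T\ge z)\gtrsim\min\{\tfrac12,\,(1+24c\theta)^{-3t}\}\gtrsim e^{-CH_2}.$$
When $T\ge z$, we have $T\ge\max(2t,\alpha/(8\theta))$, so $t^2/T\le t\min(\frac12,8c\theta)\lesssim H_2$. Also $\alpha\epsilon^2\lesssim H_1$. Lemmas 4.6 and 4.5 give
$$\Delta\gtrsim\min\{1,\,ke^{-C(H_1+H_2)}\}.$$
For large $C_0$, the assumption $\Psi\le1/C_0$ makes the exponential at least $(\delta/k)^{1/2}$. Hence $\Delta\gtrsim\delta^{1/2}$, and so $\Delta>\delta$. ∎

*Proof of Theorem 4.1(b) for $\epsilon>1$:* Here we look for the two blocks separately. Choose the table for which $r\min(1,a)$ is larger; this number is at least $K/8$. Put
$$w=\max(1,\alpha),\qquad \ell=\frac{we^{-\epsilon}}{128\,\theta},\qquad z=\lfloor t+e^\epsilon\ell\rfloor+1 .$$
Since $w\le S$ and $1\le t\le m/C_0$, we have $\ell\le m/128$ and $z\le2t+w/(128\theta)\le m/64$. The conditions $m_j\le\ell$ and $m_i\ge z$ imply (2).

First reveal the $r_0$ lower candidates one at a time. At each step, the other remaining blocks have weight $R\ge\max(1,S/2)$. Let $\xi=\theta\ell/8=we^{-\epsilon}/1024$. Since $\Gamma(\alpha+1)\le w^\alpha$ and $\xi\le1+\alpha$,
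$$P(G_\alpha\le\xi)\ge\frac{\xi^\alpha e^{-\xi}}{\Gamma(\alpha+1)}\gtrsim e^{-CH_1}.$$
By (F4), $G_R\ge S/4$ with probability at least $1/8$. On these two events the candidate's conditional mean count is at most $4\xi/\theta=\ell/2$. So $m_j\le\ell$ with conditional probability at least $1/2$. By Lemma 4.5, we find such a block at a good step with probability $\gtrsim\min(1,ke^{-CH_1})$.

Stop at the first such block. At least $m/8$ draws and weight $S/2$ remain, so Lemma 4.5 applies to the upper candidates in the remaining urn. At its good steps, $m'\ge m/32\ge2z$ and $\theta'\le32\theta$. Since $z\ln(1+32\theta)\lesssim H_2+w$, Lemma 4.7 gives
$$\Delta\gtrsim\min\{1,ke^{-CH_1}\}\cdot\min\{1,Ke^{-C(H_2+w)}\}.$$
If $\alpha\le1$, then $w=1$. Otherwise $K=k$ and $w\le2H_1$. In both cases, for large $C_0$, each factor is $\gtrsim\delta^{1/4}$. Again $\Delta>\delta$. ∎

*Proof of Theorem 4.1(c):* Reveal pairs, each of weight $g=a+\alpha$. At a good step,
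$$P(T\ge1)\ge1-e^{-gm'/(S'+m')}\gtrsim\min(1,gp).$$
If $T=1$, then (2) holds with probability at least $1/2$, because $t<1$. If $T\ge2$, it holds with probability $\gtrsim1$ by Lemma 4.6, because $\alpha\epsilon^2\le2t<2$. Thus $\Delta\gtrsim\min(1,rgp)$.

In one of the two tables, $rg\gtrsim\min(n,k)+k\alpha\ge\max\{1,\,S\min(1,k/n)\}$. Since $p\ge\frac12\min(1,m/S)$, we get $\Delta\gtrsim\min(1,mk/n)$. This exceeds $\delta$ for large $C_0$. ∎

## V. Refining the Constants

In this section we remove the constant factor in two regimes. In the first, a disclosure takes many synthetic individuals. In the second, a few are enough.

### A. Large Priors

A disclosure needs one unusually low block and one unusually high block. The adversary has $k$ chances at each, which suggests the following exponent.

*Definition 3:*
$$\Phi=\min_{\max(q,e^{-\epsilon})\le v\le1}\Big\{\big(\alpha I(v)-\ln k\big)^++\big(\alpha I(e^\epsilon v)-\ln k\big)^+\Big\}.$$

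*Theorem 5.1:* (a) For every prior and all parameters, $\Delta\le(1+\Phi)e^{1+\epsilon-\Phi}$.

(b) Consider a sequence of instances with flat priors, $k\ge3$ and bounded $\epsilon$. Suppose that $\alpha\epsilon^2/(p+\epsilon)\to\infty$, $\alpha\epsilon/m\to0$ and $\alpha/S\to0$. Then
$$\ln(1/\Delta)=\Phi+o(H_1+H_2).$$

*Proof of (a):* Suppose $U_i>e^\epsilon L_j$ with $i\neq j$. Let $v$ be the point nearest to $L_j$ in the range of the minimum, and let $X,Y$ be the two summands at $v$. Then $X+Y\ge\Phi$. Moreover, $X>0$ implies $L_j\le v$, and $Y>0$ implies $U_i\ge e^\epsilon v$. For $l=\min(\lfloor X\rfloor,\lfloor\Phi\rfloor)$, we have $X\ge l$ and $Y\ge l':=\Phi-l-1$.

Fix a value of $l$. If $l>0$, then $L_j\le v_l$, where $v_l<1$ solves $\alpha I(v_l)=l+\ln k$. If $l'>0$, then $U_i\ge u_l$, where $u_l\in(1,e^\epsilon]$ solves $\alpha I(u_l)=l'+\ln k$. If a required solution does not exist, this value of $l$ cannot occur.

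Apply Lemma 4.3 and a union bound over the indices that are constrained. This value of $l$ has probability at most $e^{\epsilon-l-l'}=e^{1+\epsilon-\Phi}$. Now sum over $l$. ∎

*Proof of (b):* Constants may now depend on the bound for $\epsilon$. Put $H=H_1+H_2$, so that
$$H\asymp\alpha\epsilon\ln(1+\epsilon/p)\gtrsim h\asymp\alpha\epsilon^2/(p+\epsilon)\to\infty.$$
In particular $\alpha\epsilon\to\infty$. By (3), $\Phi\le\alpha I(e^\epsilon)\lesssim H$, so (a) gives $\ln(1/\Delta)\ge\Phi-o(H)$. We prove the reverse inequality in three steps.

*Step 1: one block.* For $a,y\ge1$, Stirling's formula gives
$$f_a(y)\asymp\sqrt{\frac a{y(a+y)}}\;e^{-aI(q(1+y/a))},\tag{5}$$
and $f_a(0)=e^{-aI(q)}$. Let $v$ attain the minimum in $\Phi$, and let $u=e^\epsilon v$. Fix a small $\eta>0$, and define the windows
$$\mathcal W_+=(u,u+\eta\epsilon],\qquad \mathcal W_-=[\max(q,v-\eta\epsilon),\,v].$$

We claim that $\alpha I$ varies by at most $C\sqrt\eta H$ over each window. In the windows $w\asymp1$ and $|w-1|\lesssim\epsilon$, and (3) gives $|I'(w)|\lesssim|\ln((w-q)/p)|$. This is $\lesssim\ln(1+\epsilon/p)$ if $w\ge1$, or if $\epsilon/p$ is below a small constant. In the remaining case $w<1$ and $p\lesssim\epsilon$. Then $|I'(w)|\lesssim\sqrt{p/(w-q)}$, whose integral over the window is $\lesssim\sqrt{p\eta\epsilon}\lesssim\sqrt\eta\,\epsilon$. The claim follows.

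Let $\pi_\pm$ be the probability that $q(1+Y/\alpha)\in\mathcal W_\pm$ when $Y\sim f_\alpha$. Either the window contains $q$, corresponding to $Y=0$, or it contains $\gtrsim\eta\epsilon\alpha/q$ possible values with $Y\geq1$. In the second case each prefactor in (5) is $\gtrsim q/\sqrt{\alpha(p+\epsilon)}$, so the prefactors sum to $\gtrsim\eta\sqrt h\to\infty$. Hence, eventually,
$$\pi_+\ge e^{-\alpha I(u)-C\sqrt\eta H},\qquad\pi_-\ge e^{-\alpha I(v)-C\sqrt\eta H}.$$

*Step 2: independent blocks.* In table $D_0$, let $B$ consist of $r_+$ upper and $r_-$ lower candidates, where $r_\pm=\min(r_0,\lceil1/(4\pi_\pm)\rceil)$. Its weight satisfies $a_B\le S/2+2\alpha\le2S/3$ eventually. Give these blocks the independent counts of (F2).

Let $E$ be the event that

- exactly one upper candidate in $B$ falls in $\mathcal W_+$,
- exactly one lower candidate in $B$ falls in $\mathcal W_-$, and
- the total of the other blocks of $B$ is within $2\sqrt{m/q}$ of its mean.

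That total has variance at most $Sp/q^2=m/q$, and $(r_\pm-1)\pi_\pm\le1/4$. Chebyshev's inequality and a union bound give
$$P_{\rm ind}(E)\ge\tfrac14r_+\pi_+r_-\pi_-\gtrsim\min(1,k\pi_+)\min(1,k\pi_-)\ge e^{-\Phi-C\sqrt\eta H}.$$
On $E$, inequality (2) holds for the two selected blocks.

*Step 3: back to the urn.* Let $s$ be the total count in $B$, and put $d=s-a_B/\theta$. On $E$, we have $|d|\le2\sqrt{m/q}+C\alpha\epsilon/q$. Since $1/(mq)=1/m+1/S$, our assumptions give $\alpha\epsilon/(mq)\to0$. Hence $|d|\le m/6$ eventually.

By (F2), the urn probability of any outcome on $B$ is its independent probability times $f_{S-a_B}(m-s)/f_S(m)$. In (5), the argument of $I$ is $1$ for the denominator. For the numerator it is $w=1-qd/(S-a_B)$, and $|w-1|\le3p|d|/m\le p/2$. So $m-s\geq1$, and (3) gives $I(w)\le2(w-1)^2/p$. The ratio is therefore $\gtrsim\exp(-6qd^2/m)$.

Finally, $qd^2/m\lesssim1+(\alpha\epsilon)^2/(mq)$. The last term is $o(\alpha\epsilon)$. It also equals $(\alpha\epsilon^2/p)(\alpha/S)=o(\alpha\epsilon^2/p)$, so it is $o(h)$. Thus $\ln(1/\Delta)\le\Phi+C\sqrt\eta H+o(H)$, and we let $\eta\to0$. ∎

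### B. Sparse Data

In the mapping application there are far more blocks than commuters to any one destination. Here the order of the risk is determined by the integer part of $t$.

*Theorem 5.2:* Fix $\epsilon>0$ and an integer $j\ge1$. Let the prior be symmetric with $\lfloor t\rfloor=j$, and let $m=n$ and $4(j+1)\le n\le k$. Then, with constants depending only on $\epsilon$ and $j$,
$$\Delta\asymp\min\{1,\;k(n/k)^{j+1}\}.$$

*Proof:* A disclosure requires $m_i\ge z_i:=\lfloor cb_i\rfloor+1\ge j+1$ for some $i$. We have $a_i\le z_i(1+1/c)$ and $m/S\le cn/k$. Therefore
$$P(m_i\ge z_i)\le E\binom{m_i}{z_i}=\binom m{z_i}\frac{a_i^{(z_i)}}{S^{(z_i)}}\le\Big(\frac{e(1+2c)n}k\Big)^{z_i}.$$
If the base is at most 1, sum over $i$. Otherwise the upper bound is trivial.

For the lower bound, reveal pairs in $D_0$. The counts $(j+1,0)$ satisfy (2). At a good step they have probability
$$\binom{m'}{j+1}\frac{\alpha^{(j+1)}(S'-2\alpha)^{(m'-j-1)}}{S'^{(m')}}\ge\binom{m'}{j+1}\Big(\frac\alpha{S'+m'}\Big)^{j+1}\Big(1-\frac{2\alpha}{S'}\Big)^{m'}.$$
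Here $2\alpha/S'\le2/3$ and $m'\alpha/S'\le2$, so the last factor is $\gtrsim1$. Also $m'\ge n/4\geq j+1$ and $S'+m'\lesssim k$. The probability is thus $\gtrsim(n/k)^{j+1}$, and Lemma 4.5 applies. ∎

## VI. Examples

We now specialize to symmetric priors and $m=n$, the release size used in [1].

### A. The Order of the Smallest Prior

*Corollary 6.1:* Let $k\ge3$ and $\delta\le1/C_0$. Put $\Lambda=\ln(k/\delta)$ and $\Lambda'=\ln(\min(n,k)/\delta)$. Then
$$\alpha^\sharp\asymp\frac1\epsilon\min\left\{n,\ \frac\Lambda\epsilon,\ \sqrt{\frac{n\Lambda}k}+\frac\Lambda{\ln(e+k\Lambda/n)}\right\}\qquad(\epsilon\le1),$$
$$\alpha^\sharp\asymp e^{-\epsilon}\min\left\{n,\ 1+\frac{\Lambda'}{\ln(e+k\Lambda'e^{-\epsilon}/n)}\right\}\qquad(\epsilon\ge1).$$

*Proof:* At $\alpha=\alpha^\sharp$ we have $1\lesssim t\le n$, by Corollary 4.2 and Theorem 4.1(c).

For $\epsilon\le1$, this gives $K\asymp k$ and
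$$\Psi\asymp\max\{t/n,\ t\epsilon/\Lambda,\ t\ln(1+kt/n)/\Lambda\}.$$
For $\epsilon\ge1$, the $H_1$ term is dominated by the $H_2$ term, and $\ln(K/\delta)\asymp\Lambda'+\ln(e+k\alpha/n)$. So
$$\Psi\asymp\max\Big\{\frac tn,\ \frac t{1+\Lambda'/\ln(e+k\alpha/n)}\Big\}.$$
Each term grows at least linearly in $t$, so it suffices to set each equal to 1 and take the smallest root. For this, use that $y\ln(1+y)=x$ has the solution $y\asymp\sqrt x+x/\ln(e+x)$, and that $y\ln(e+y)=x$ has the solution $y\asymp x/\ln(e+x)$. ∎

### B. Dense Data

Let $\delta\to0$ and $k\alpha=o(n)$, so that $p\to1/2$. We call $\alpha_0$ the *threshold* if, for each fixed $\eta\in(0,1)$, the prior $(1+\eta)\alpha_0$ is eventually private and $(1-\eta)\alpha_0$ is eventually not.

First suppose that $\epsilon\to0$ and $\ln k=O(\ln(1/\delta))$. By (3), $I(w)\sim(w-1)^2$ near 1. Hence $\Phi=(\alpha\epsilon^2/2-2\ln k)^++o(\alpha\epsilon^2)$, and Theorem 5.1 gives the threshold
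$$\alpha_0=\frac{2\ln(k^2/\delta)}{\epsilon^2}.$$
The test of [1] does not apply in this range.

Next fix $\epsilon>\ln3$, and suppose that $\ln k=o(\ln(1/\delta))$. The threshold is $\ln(1/\delta)/J$, where $J=\min_v\{I(v)+I(e^\epsilon v)\}$ is evaluated at $p=1/2$. The reference 0-sample of [1] is at least the beta-binomial expression for the count $c\alpha$ in an empty block. By Stirling's formula this is $e^{-\alpha I(e^\epsilon/2)+o(\alpha)}$. So that test needs $\alpha\ge(1-o(1))\ln(1/\delta)/I(e^\epsilon/2)$.

We always have $J>I(e^\epsilon/2)$, since $v\ge1/2$ and $I(1/2)>0$. As $\epsilon$ decreases to $\ln3$, the two rates tend to about $0.659$ and $0.170$. The test then asks for about $3.9$ times the necessary prior.

### C. Large Domains

Fix $\epsilon$, and let $k=\lceil n^\kappa\rceil$ and $\delta=n^{-\beta}$ with $\kappa>1$ and $\beta>0$. Assume that $(1+\beta)/(\kappa-1)$ is not an integer. By Theorem 5.2, the risk at $\lfloor t\rfloor=j$ has order $\min(1,n^{1-(\kappa-1)j})$, and Theorem 4.1(c) excludes $t<1$. For all large $n$, the smallest private symmetric prior is therefore exactly
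$$\alpha=\frac1{e^\epsilon-1}\left\lceil\frac{1+\beta}{\kappa-1}\right\rceil.$$

## VII. Related Work

The closest work is [1], from which we take the synthesizer, the privacy definition and the likelihood ratio behind Lemma 3.1. It also shows that pure differential privacy requires $\alpha\ge m/(e^\epsilon-1)$, which is the first term of $\Psi$. Quick [5] extended that calculation to a Poisson-gamma model and suggested pdp as a way to improve utility. Hoshino [6] compared the number of dummy individuals that different sampling schemes need for pure privacy.

Menicucci et al. [7] study Pitman–Yor synthesizers. They obtain instance-level guarantees, an $(\epsilon,\delta)$ guarantee with $\delta=O(m/n)$ for the Dirichlet process, and pure guarantees in the multinomial-Dirichlet case. Jackson et al. [8] analyze a Poisson synthesizer. Vithana et al. [9] calibrate independent sampling from a smoothed histogram, using a finite sum over the two blocks in which neighboring tables differ.

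Another line of work releases the Dirichlet draw itself [10], [11], [12], [13]. Its approximate and Rényi guarantees pass to synthetic data by post-processing, and the idea that this draw is private by itself corresponds to our term $H_1$. These guarantees do not improve when $m$ is small, and they compare one pair of tables at a time.

Our probabilistic tools are classical. They include the negative binomial representation of the urn, Chernoff bounds, change of measure, and the binomial inequalities of [3], [4].

## VIII. Conclusions

In this paper we gave a closed-form privacy criterion for the multinomial-Dirichlet synthesizer. For symmetric priors, $k\geq3$, and $\delta$ small compared with $\min(1,mk/n)$, it determines the necessary prior up to an absolute constant. We also found sharp answers for large priors and for sparse data. We did not optimize the constant in Theorem 4.1; for numerical work, Lemma 4.4(ii) and Theorem 5.1(a) are fully explicit.

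The results bear on the problem of large domains raised in [1]. Under the conditions just stated, a symmetric prior needs total size at least $k/(e^\epsilon-1)$, so no better analysis can remove the dependence on $k$. Removing it requires a different prior or a different algorithm, such as thresholding [2]. Our lower bounds cover only flat priors, and the best prior of a prescribed nonuniform shape remains to be determined.

## References

[1] A. Machanavajjhala, D. Kifer, J. Abowd, J. Gehrke, and L. Vilhuber, "Privacy: Theory meets practice on the map," in *ICDE*, 2008.

[2] M. Götz, A. Machanavajjhala, G. Wang, X. Xiao, and J. Gehrke, "Publishing search logs: A comparative study of privacy guarantees," *IEEE Transactions on Knowledge and Data Engineering*, vol. 24, no. 3, 2012.

[3] R. Kaas and J. M. Buhrman, "Mean, median and mode in binomial distributions," *Statistica Neerlandica*, vol. 34, no. 1, pp. 13–18, 1980.

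[4] S. Greenberg and M. Mohri, "Tight lower bound on the probability of a binomial exceeding its expectation," *Statistics & Probability Letters*, vol. 86, pp. 91–98, 2014.

[5] H. Quick, "Generating Poisson-distributed differentially private synthetic data," arXiv:1906.00455, 2019.

[6] N. Hoshino, "A firm foundation for statistical disclosure control," *Japanese Journal of Statistics and Data Science*, vol. 3, 2020.

[7] M. C. Menicucci, M. Beraha, S. Favaro, and R. Lazzarini, "Bayesian nonparametric privacy-preserving synthetic data generation: I. Discrete data," arXiv:2606.26073, 2026.

[8] J. Jackson et al., "Obtaining $(\epsilon,\delta)$-differential privacy guarantees when using a Poisson mechanism to synthesize contingency tables," arXiv:2407.00417, 2024.

[9] S. Vithana, S. Jung, H. Hu, V. R. Cadambe, F. P. Calmon, and H. Jeong, "Optimal domain-aware privacy mechanisms for synthetic data generation," arXiv:2607.18021, 2026.

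[10] J. Geumlek, S. Song, and K. Chaudhuri, "Rényi differential privacy mechanisms for posterior sampling," in *NIPS*, 2017.

[11] P. Gohari et al., "The Dirichlet mechanism for differential privacy on the unit simplex," arXiv:1910.00043, 2019.

[12] D. Ponnoprat, "Dirichlet mechanism for differentially private KL divergence minimization," *Transactions on Machine Learning Research*, 2023.

[13] R. Zhou and F. Liu, "On inherent privacy of posterior sampling: A unified Rényi-divergence framework," arXiv:2610.19573, 2026.
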